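# The Number of Training Tasks in Meta Reinforcement Learning – a Characterization for Every Task Family

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta reinforcement learning (meta RL) agent is trained on finitely many tasks and should act almost Bayes-optimally on a new one. Existing results give sufficient numbers of training tasks, which in general are exponential in the horizon or in the dimension of the task distribution. We determine the number that is necessary and sufficient, separately for every family of tasks. It is the *memorization threshold* of the family: the size at which knowing the list of training tasks stops lowering the optimal cost. Our upper and lower bounds match up to a constant factor in the accuracy $\epsilon$ and a factor polynomial in $1/\epsilon$, the horizon, and the logarithm of the number of actions. They need no smoothness or low-dimensional structure and do not depend on the number of states. The upper bound comes from a repair operation, which uses no further data and turns any policy that fits the training tasks into one that generalizes. The same threshold governs lifelong learning on adversarial task sequences, so a family is learnable from independent samples if and only if it is learnable from arbitrary sequences. Finally, every density estimator that sees only the task parameters can be exponentially suboptimal.

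## 1 Introduction

Meta RL uses experience from earlier tasks to shorten exploration in a new one. If tasks are drawn from a prior, the ideal outcome of training is the Bayes-optimal policy, which minimizes expected cost under that prior. In practice only a sample of tasks is available. How large must it be?

Tamar, Soudry and Zisselman [2] studied this question through policy regularization, and their general bound is exponential in the horizon. Rimon, Tamar and Adler [1] estimated the prior by kernel density estimation (KDE) and planned against the estimate. Their bound is exponential in the dimension of the prior, and they proposed dimension as the factor that decides when meta RL can succeed. These results are sufficient conditions. They do not say how many tasks a given family needs, or whether it is learnable at all.

In this work we answer both questions. Suppose that an agent knows the prior. Before it acts, we hand it a shortlist containing the test task and $m-1$ independent decoys. Let $G_m$ be the expected cost that the shortlist saves, maximized over priors on the family. This quantity compares the values of two planning problems and involves no learning algorithm. Let $R_n$ be the minimax regret attainable from $n$ training tasks, with total cost scaled to $[0,1]$. For horizon $T$ and action set $\mathcal A$, we prove that for all $m$ and $n$,

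$$
G_m-\frac nm\;\le\;R_n\;\le\;G_m+4T\sqrt{\frac{m\log|\mathcal A|}{n}} .
$$

Thus generalization becomes possible when memorization stops being useful.

The lower bound refines a known subsampling argument [3]. The upper bound is our main contribution. It cannot come from uniform convergence over all policies, because $G_m$ can be tiny while every policy that is optimal on the training tasks generalizes badly. Instead, we show that such a policy can be *repaired* by planning against adversarially chosen priors. We also prove the same upper bound when tasks arrive in an arbitrary sequence. In binary classification, by contrast, statistical and online learnability are different properties [4].

To see what the threshold measures, consider searching for a hidden goal region. A shortlist of polynomial length is almost worthless, even though the region may have arbitrarily many parameters. Now display $b$ bits of background that affect neither dynamics nor costs. A shortlist remains valuable up to length of order $2^b$, and every learner needs that many tasks under some prior. If the goal is displayed too, no training tasks are needed. These three families can be given the same parameter space.

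## 2 Background

**Notations.** Logarithms are natural and $x_+=\max\{x,0\}$. The empirical distribution of $\theta_1,\dots,\theta_n$ is $\widehat f_n$. For a distribution $q$, $\widehat q_m$ is the empirical distribution of $m$ independent draws from $q$.

### 2.1 Markov Decision Processes

Tasks are Markov decision processes (MDPs) indexed by $\theta\in\Theta$. The agent observes $o_0=s_0$ and, after action $a_t\in\mathcal A$, the cost and next state $o_{t+1}=(c_t,s_{t+1})$. Its history is $h_t=(o_0,a_0,\dots,a_{t-1},o_t)$. The interaction lasts $T$ steps, possibly spanning several episodes. All spaces are standard Borel, and the observation kernels are jointly measurable in the task, history and action. We never use the Markov property, so partially observed tasks are included.

The total cost $c(h_T)$ lies in $[0,1]$. Multiplying by $C_{\max}T$ gives the units of [1]. Policies depend on the history and may use private randomness, so a finite mixture of policies is a policy. The expected cost of $\pi$ in task $\theta$ is $L_\theta(\pi)$.

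### 2.2 The Sequence Form of a Policy

Our main results use one assumption.

**Assumption 1.** $2\le|\mathcal A|<\infty$, and the observation kernels have jointly measurable densities $p_\theta$ with respect to a common $\sigma$-finite measure $\mu$.

The density condition is automatic for countable observation spaces, and it also allows continuous ones.

Let $z=(h_t,a_t)$ range over history–action pairs with $0\le t<T$. We write $\int dz$ for summation over $t$ and the actions, and $\mu$-integration over the observations. Put

$$P_\theta(z)=p_\theta(o_0)\prod_{s<t}p_\theta(o_{s+1}\mid h_s,a_s).$$

Let $w_\pi(z)$ be the probability that $\pi$ produces $a_0,\dots,a_t$ when fed $o_0,\dots,o_t$. This is the sequence form of $\pi$ [5]. In task $\theta$, the pair $(h_t,a_t)$ has density $w_\pi P_\theta$.

The sequence forms are exactly the functions $0\le w\le1$ that satisfy, almost everywhere,

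$$\sum_aw(h_0,a)=1,\qquad \sum_aw(h_t,a)=w(h_{t-1},a_{t-1})\quad(t\ge1).$$

Indeed, such a $w$ is realized by $\pi(a\mid h)\propto w(h,a)$. These constraints are affine and weak\* closed in $L_\infty(dz)$. By the Banach–Alaoglu theorem, the set $\mathcal W$ of sequence forms is convex and weak\* compact.

The optimal values of a known task are

$$V_\theta(h_T)=c(h_T),\qquad Q_\theta(h_t,a)=\mathbb E_\theta[V_\theta(h_{t+1})\mid h_t,a],\qquad V_\theta(h_t)=\min_aQ_\theta(h_t,a).$$

Let $v_\theta=\mathbb E_\theta V_\theta(h_0)$, $\Delta_\theta(h,a)=Q_\theta(h,a)-V_\theta(h)$, and $X_\theta(z)=P_\theta(z)\Delta_\theta(z)\ge0$. Telescoping gives the usual performance difference identity for the *excess cost*:

$$
B_\theta(\pi):=L_\theta(\pi)-v_\theta=\mathbb E_{\theta,\pi}\sum_{t<T}\Delta_\theta(h_t,a_t)=\int w_\pi X_\theta\,dz\;\in[0,1].\tag{1}
$$

The same telescoping shows that, from any time on, the remaining terms $\Delta_\theta$ have conditional expected sum at most one. The uniformly random policy has $w\ge|\mathcal A|^{-T}$, so

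$$\int X_\theta\,dz\le|\mathcal A|^T.\tag{2}$$

In particular, $L_\theta$ and its average under any prior are continuous and affine on $\mathcal W$.

### 2.3 Nets and Minimax Duality

A *$\gamma$-net* is a subset $\Theta_\gamma\subseteq\Theta$ with a measurable rounding map $\theta\mapsto[\theta]\in\Theta_\gamma$ such that $|L_\theta(\pi)-L_{[\theta]}(\pi)|\le\gamma$ for all $\theta,\pi$. Under Assumption 1, countable $\gamma$-nets exist for every $\gamma>0$, because $(v_\theta,X_\theta)$ lies in the separable space $\mathbb R\times L_1(dz)$. For infinite action spaces we use the following alternative.

**Assumption 2.** For each $\gamma>0$ there is a $\gamma$-net of finite size $N(\gamma)$.

At least one of the two assumptions holds throughout. Rounding then shows that the empirical optimal costs below are measurable.

**Theorem 1** (Fan [6]). *Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Q$ be a convex set. If $F:\mathcal K\times\mathcal Q\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal Q}F=\sup_{\mathcal Q}\min_{\mathcal K}F$.*

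We also use Hoeffding's maximal inequality [7]. If each of $J$ random variables is an average of $n$ martingale differences whose conditional ranges have length at most one, then their expected maximum is at most $\sqrt{\log J/(2n)}$.

## 3 Problem Statement

As in [1], the learner knows the mapping from parameters to tasks and observes the parameters of its training tasks. It does not know the prior. We return to the next two examples in Section 6.

**Example 1** (Goal search). All tasks share a finite state space and known, possibly stochastic, dynamics. One action leaves the state unchanged. A task is an arbitrary set $\theta$ of goal states. During a single episode the agent sees whether it is in $\theta$, and pays $1/T$ for each step outside it.

**Example 2** (Irrelevant labels). Attach to each task of Example 1 a label in $\{0,1\}^b$ that has no effect on dynamics or costs. The first observation displays (a) nothing new, (b) the label, or (c) both the label and the goal set.

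### 3.1 The Learning Problem

For a prior $f$, define

$$\mathcal L_f(\pi)=\mathbb E_{\theta\sim f}L_\theta(\pi),\qquad \mathcal L_f^*=\inf_\pi\mathcal L_f(\pi),\qquad \mathcal R_f(\pi)=\mathcal L_f(\pi)-\mathcal L_f^*.$$

The function $f\mapsto\mathcal L_f^*$ is concave. Under Assumption 1 we define $B_f(\pi)$ and $B_f^*$ from $B_\theta$ in the same way, and then $\mathcal R_f(\pi)=B_f(\pi)-B_f^*$.

A learner measurably maps $n$ independent tasks from $f$ to a policy $\widehat\pi$. The minimax regret and the task complexity are

$$R_n=\inf_{\text{learners}}\sup_f\mathbb E\,\mathcal R_f(\widehat\pi),\qquad n^*(\epsilon)=\min\{n\ge1:R_n\le\epsilon\}.$$

The supremum is over all priors on $\Theta$, and $\min\emptyset=\infty$. Regret $\epsilon$ with probability $1-\delta$ implies expected regret at most $\epsilon+\delta$, so lower bounds on $R_n$ also apply to probably approximately correct (PAC) guarantees.

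In the *lifelong* problem no prior is assumed. In round $k$ the learner chooses $\pi_k$ using $\theta_1,\dots,\theta_{k-1}$, pays $L_{\theta_k}(\pi_k)$, and is then told $\theta_k$. It competes with the best history-dependent policy in hindsight:

$$R_n^{\rm seq}=\inf_{\text{learners}}\ \sup_{\theta_1,\dots,\theta_n}\Big[\frac1n\sum_{k=1}^nL_{\theta_k}(\pi_k)-\mathcal L^*_{\widehat f_n}\Big].$$

### 3.2 The Memorization Gap

Define the *memorization gap* and the *memorization threshold* by

$$G_m=\sup_q\Big[\mathcal L_q^*-\mathbb E\,\mathcal L^*_{\widehat q_m}\Big],\qquad m^*(\epsilon)=\min\{m\ge1:G_m\le\epsilon\}.$$

Given a randomly ordered shortlist, the posterior of the test task is $\widehat q_m$, so this is the quantity described in the introduction. Equivalently, $G_m$ is the largest amount by which the optimal training cost on $m$ tasks is optimistic. By concavity, the bracket is nonnegative.

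## 4 Generalization Bounds

We start with the direction that says memorization obstructs learning. A learner that has seen a small part of a long list cannot compete with a policy tailored to the whole list. All proofs for this section are in the appendix.

**Lemma 2.** *The sequence $G_m$ is nonincreasing. For all $m,n\ge1$,*
$$G_m-n/m\le R_n\le R_n^{\rm seq},\qquad G_n\le R_n^{\rm seq}.$$

For the converse, we split the excess cost into a part that the sample controls and a part caused by rare tasks. For $\alpha>0$, define the *trimmed excess cost*

$$
B_q^\alpha(\pi)=\int w_\pi(z)\int_0^\infty\big(q\{\theta:X_\theta(z)>x\}-\alpha\big)_+\,dx\,dz .
$$

At each history–action pair, this discards the $\alpha$-fraction of tasks that contribute most to the excess cost there. We have $0\le B_q^\alpha\le B_q$. The trimmed cost is continuous and affine in $w_\pi$, and convex in $q$.

Different tasks are discarded at different histories, so trimming can remove the entire excess cost even for tiny $\alpha$. Let

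$$\Gamma(\alpha)=\sup_{q,\pi}\big[B_q^*-B_q^\alpha(\pi)\big]$$

measure how far below the Bayes-optimal value it can go. The key lemma bounds this by the value of a shortlist.

**Lemma 3.** *Under Assumption 1, $\Gamma(\alpha)\le G_m+mT\alpha$ for all $m\ge1$ and $\alpha>0$.*

The proof lets each listed task object to an action at which it would be discarded. The agent follows $\pi$ until an objection occurs, and then acts optimally for the objector. A decoy rarely objects.

The next lemma shows that the training cost controls the trimmed cost, simultaneously for all policies. It holds for every family and does not need independent tasks.

**Lemma 4.** *Under Assumption 1, let $\theta_1,\dots,\theta_n$ be any random sequence. Let $f_k$ be the conditional law of $\theta_k$ given its predecessors, and let $\bar f=\frac1n\sum_kf_k$. Fix $\alpha>0$ and $\ell\ge T\log|\mathcal A|$, and set $\eta=2\ell/(\alpha n)$. There is a random variable $W\ge0$ with $\mathbb EW\le\eta|\mathcal A|^Te^{-\ell}$ such that*
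$$B^\alpha_{\bar f}(\pi)\le B_{\widehat f_n}(\pi)+\eta+W\qquad\text{for every }\pi.$$

These lemmas suggest the following procedure.

1. Train a policy $\pi$ on the training tasks by any method.
2. Return its *repair*
$$\pi^\sharp\in\arg\min_{\pi'}\ \sup_q\big[B_q(\pi')-B_q^\alpha(\pi)\big].\tag{3}$$

The second step uses the task family and $\pi$, but no data. The adversary proposes a prior on which $\pi'$ performs badly. It gets no credit for the trimmed cost of $\pi$, since that part would have shown up in training.

**Theorem 5.** *Under Assumption 1, fix $m,n\ge1$ and $\delta\in(0,1)$. Set $\ell=T\log|\mathcal A|+\log(2/\delta)$ and $\alpha=2\sqrt{\ell/(mTn)}$. For every prior $f$, with probability at least $1-\delta$ over $n$ independent training tasks, every policy $\pi$ satisfies*
$$\mathcal R_f(\pi^\sharp)\le\mathcal R_{\widehat f_n}(\pi)+G_m+5\sqrt{\frac{mT\ell}{n}} .$$

The first term is the optimization error in training. Nothing is assumed about how much $\pi$ overfits.

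Combining the three lemmas gives our main result.

**Theorem 6.** *For every family satisfying Assumption 1 and all $m,n\ge1$,*
$$G_m-\frac nm\;\le\;R_n\;\le\;R_n^{\rm seq}\;\le\;G_m+4T\sqrt{\frac{m\log|\mathcal A|}{n}} .$$
*Consequently, for every $\epsilon\in(0,1)$,*
$$\epsilon\,\big(m^*(2\epsilon)-1\big)\;\le\;n^*(\epsilon)\;\le\;\Big\lceil\frac{64\,T^2\log|\mathcal A|}{\epsilon^2}\,m^*(\epsilon/2)\Big\rceil ,$$
*and*
$$\lim_{n\to\infty}R_n=\lim_{n\to\infty}R_n^{\rm seq}=\lim_{m\to\infty}G_m .$$
*In particular, PAC learnability, lifelong learnability, and $G_m\to0$ are equivalent.*

We compare this with [1, 2]. An exponential dependence on horizon or dimension is necessary for a particular family exactly when its memorization threshold has that dependence, up to the factors displayed. Whenever any learner succeeds on all priors with polynomially many tasks, training followed by repair does too. Moreover, every distribution-free guarantee becomes an adversarial one. If $R_n\le\epsilon$, then taking $m=\lceil n/\epsilon\rceil$ gives $R^{\rm seq}_{n'}\le3\epsilon$ for all $n'\ge16T^2m\log|\mathcal A|/\epsilon^2$.

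**Remark 1.** The proof also gives $G_n\le\Gamma(\alpha)+4T\log|\mathcal A|/(\alpha n)$. Together with Lemma 3, this makes $\Gamma$ a second characterization, whose definition involves no sampling.

**Remark 2.** For a family of $N$ tasks, the repair can be implemented with a Bayes-optimal planner. One reweights a prior $J$ times, plans for each of the resulting priors, and returns the uniform mixture of the $J$ policies. Theorem 5 then holds with an additional error $\sqrt{2\log N/J}$ (Section A.9).

### 4.1 Bounds for Arbitrary Action Spaces

For continuous actions, the metric entropy of the family can replace $T^2\log|\mathcal A|$.

**Theorem 7.** *Under Assumption 2, for all $m,n\ge1$ and $\gamma>0$,*
$$G_m-\frac nm\;\le\;R_n\;\le\;R_n^{\rm seq}\;\le\;G_m+\sqrt{\frac{m\log N(\gamma)}{2n}}+2\gamma .$$

Consider the Lipschitz setting of [1]. The set $\Theta\subset\mathbb R^d$ has $\ell_1$ diameter $D$, the initial distribution is shared, and the joint cost–transition kernel is $C_g$-Lipschitz from $\ell_1$ to $L_1$. In our units, the simulation lemma [1, Lemma 7] states that $|L_\theta(\pi)-L_{\theta'}(\pi)|\le C_gT\|\theta-\theta'\|_1$. A volume bound gives $N(\gamma)\le(1+2DC_gT/\gamma)^d$. Taking $\gamma=\epsilon/8$,

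$$n^*(\epsilon)\le\Big\lceil\frac{8d\log(1+16DC_gT/\epsilon)}{\epsilon^2}\,m^*(\epsilon/2)\Big\rceil .$$

Beyond its effect on the threshold, the dimension costs only a linear factor.

### 4.2 Bounds for Estimators that See Only the Parameters

The repair uses the costs and dynamics of the family. One might hope instead to estimate the prior from the parameters alone, and use the tasks only for planning. Call an estimator *parameter-only* if it maps $\theta_1,\dots,\theta_n\in\mathbb R^d$, possibly at random, to a distribution $\widetilde f$ on $\mathbb R^d$ without consulting the mapping from parameters to tasks. This includes the empirical distribution, and KDE with any data-driven bandwidth, with or without principal component analysis.

**Theorem 8.** *Let $d\ge12$ be even and $n\le2^{d/2-5}$. For every parameter-only estimator there are a family of one-step, two-action tasks parametrized by $\mathbb R^d$ and a smooth prior density supported in $[-1,1]^d$ such that:*

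1. *$G_1\le2^{3-d/2}$, and one fixed policy has regret at most $2^{3-d/2}$ under every prior;*
2. *acting Bayes-optimally for $\widetilde f$ has expected regret at least $1/16$, however ties are broken.*

Such an estimator therefore needs exponentially many tasks on a family that requires none.

## 5 Related Work

The closest works are [1, 2], whose learning problem we adopt. The lower bound in [2] concerns empirical risk minimization on one constructed family, whereas ours applies to all learners on every family. Simchowitz et al. [8] bound the effect of a misspecified prior. Ye et al. [9] bound test-time regret after pre-training, and also give a guarantee for Markov policies through covering numbers. Mutti and Tamar [10] study test-time regret for a known finite set of tasks. Liu [11] gives upper bounds through the mutual information between training tasks and learned parameters. Khodak et al. [12] tune bandit algorithms over adversarial task sequences. To our knowledge, no earlier work characterizes task complexity family by family.

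The optimism of an empirical optimal value, and its monotonicity, are classical in stochastic programming [13]. Vapnik [14] relates the convergence of such values, required on all level sets of the risk, to one-sided uniform convergence. Shalev-Shwartz et al. [3] show by subsampling that learnability forces the empirical optimal value to converge, and our lower bound follows their idea. They characterize general learnability by the existence of a stable algorithm that asymptotically minimizes the empirical risk. We show that in meta RL, convergence of the optimal value alone is sufficient.

Our proofs use the dual form of online regret from Abernethy et al. [15], the standard online-to-batch conversion, and trimming, a familiar device in mean estimation [16]. The repair game is related to minimax-regret environment design [17], and its implementation resembles prioritized level replay [18]. Subtracting the trimmed cost of a trained policy is what ties our game to the unknown prior. Raventós et al. [19] observed a task-diversity threshold between memorization and generalization in experiments on in-context regression.

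## 6 Examples

**Goal search.** In Example 1,
$$G_m\le\sqrt{T\log|\mathcal A|/(2m)},$$
although the parameter has one coordinate per state. To see this, note that it suffices to consider policies that stay put after reaching the goal. The cost of such a policy is $\mathbb E[\tau_\theta/T]$, where $\tau_\theta$ is the time, capped at $T$, at which its path in the goal-free task first enters $\theta$. Generate the initial state and transitions from a noise sequence $\omega$. Given $\omega$, there are at most $|\mathcal A|^T$ paths. Hence
$$\mathcal L_q^*-\mathcal L^*_{\widehat q_m}\le\mathbb E_\omega\max_{\text{paths}}\int\frac{\tau_\theta}{T}\,d(q-\widehat q_m)(\theta),$$
and the maximal inequality gives the claim.

**Irrelevant labels.** In Example 2(a), the gap is unchanged. In (c), a single policy is optimal for all tasks, so $G_m=0$.

For (b), let $G_1^0=\sup_qB_q^*$ be the gap at $m=1$ of the unlabeled family. Draw a goal set from $q$ and an independent uniform label. Given a shortlist, act optimally for the first listed task with the displayed label. This is the right task except with probability at most $m2^{-b}$. Without the list, the label is useless. Therefore $G_m\ge G_1^0-m2^{-b}$, and Theorem 6 gives
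$$n^*(\epsilon)\ge\epsilon\big((G_1^0-2\epsilon)2^b-1\big).$$
The three variants have the same dimension and reveal increasing amounts of information. Only the middle one is hard.

**The size of the overhead.** Display a label $j\in\{1,\dots,K\}$, and let the $T$ actions spell an integer $0\le u<|\mathcal A|^T$. A task also has a hidden threshold $v$ in the same range and a hidden bit $y$. The only cost is paid at the end, and equals one if $\mathbf 1\{u\ge v\}\ne y$. The losses of deterministic policies have VC dimension at most $K$, so $G_m=O(\sqrt{K/m})$.

For each label, an adversary can bisect the remaining values of $u$ for $\lfloor T\log_2|\mathcal A|\rfloor$ rounds, choosing $y$ by a fair coin [4]. The learner pays $1/2$ per round in expectation, while some policy pays nothing. Thus $R_n^{\rm seq}\ge1/2$ for $n\le K\lfloor T\log_2|\mathcal A|\rfloor$. This family has $2K|\mathcal A|^T$ tasks. Taking $K\le|\mathcal A|^T$ shows that, for lifelong learning at constant accuracy, the overhead $\log N$ in Theorem 7 has the optimal order. The overhead in Theorem 6 is within a factor $O(T)$ of optimal.

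## 7 Discussion & Future Work

The number of training tasks that a family needs is, up to the stated factors, the number at which a list of tasks stops helping an optimal agent. Low dimension is one way for this number to be small, but it is not necessary. Well below the threshold, no regularizer or density estimator succeeds on all priors. Well above it, any policy that fits the training tasks can be repaired.

Two quantitative questions remain: the exact dependence on $\epsilon$, and the smallest possible overhead for independent tasks. It would also be useful to approximate the repair with a learned generative model of tasks, such as the one behind the dream environments of [1].

## A Appendix

### A.1 Limitations

The characterization concerns the worst prior on a known family. Additional knowledge about the prior, such as the Hölder continuity assumed in [1], may reduce the number of tasks needed. Our bounds match up to the displayed factors and do not determine exact rates. They are also statistical: evaluating $G_m$ and computing Bayes-optimal policies may be intractable.

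### A.2 Lower Bounds from Memorization

*Proof of Lemma 2.* The measure $\widehat q_{m+1}$ is the average of its $m+1$ leave-one-out empirical measures. Concavity gives $\mathbb E\mathcal L^*_{\widehat q_{m+1}}\ge\mathbb E\mathcal L^*_{\widehat q_m}$, so $G_m$ is nonincreasing.

Fix a learner and a prior $q$. Draw a list of $m$ independent tasks from $q$, and then $n$ independent uniform indices into the list. Train the learner on the indexed tasks. Given the list, this is an independent sample from $\widehat q_m$. Given the indices, at least $m-n$ listed tasks are independent of $\widehat\pi$, and each contributes expected cost at least $\mathcal L_q^*$. Hence
$$\mathbb E\,\mathcal R_{\widehat q_m}(\widehat\pi)\ge\mathcal L_q^*-\frac nm-\mathbb E\,\mathcal L^*_{\widehat q_m}.$$
The left side is at most the learner's worst-case expected regret. Taking the supremum over $q$ gives $R_n\ge G_m-n/m$.

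Now run a lifelong learner with worst-case regret $r$ on independent tasks from $f$. Let $\widehat\pi$ be the uniform mixture of its policies. Since $\pi_k$ is independent of $\theta_k$,
$$\mathcal L_f^*\le\mathbb E\,\mathcal L_f(\widehat\pi)=\mathbb E\,\frac1n\sum_kL_{\theta_k}(\pi_k)\le\mathbb E\,\mathcal L^*_{\widehat f_n}+r\le\mathcal L_f^*+r .$$
This proves both $G_n\le R_n^{\rm seq}$ and $R_n\le R_n^{\rm seq}$. ∎

### A.3 A Shortlist Recovers the Trimmed Cost

*Proof of Lemma 3.* The claim is trivial for $\alpha\ge1$. Fix $\alpha<1$, a prior $q$ and a policy $\pi$.

**Objections.** For each $z$, let
$$x_z=\min\{x\ge0:q\{X_\theta(z)>x\}\le\alpha\}.\tag{4}$$
Then $q\{X_\theta(z)\ge x_z\}\ge\alpha$, so there is $r_z\in[0,1]$ with
$$q\{X_\theta(z)>x_z\}+r_z\,q\{X_\theta(z)=x_z\}=\alpha .$$
We take $r_z=0$ when there is no atom at $x_z$. Both $x_z$ and $r_z$ are measurable in $z$.

Give a task $\theta\sim q$ an independent uniform mark $u\in[0,1]$. Say that it *objects at $z$* if $X_\theta(z)>x_z$, or if $X_\theta(z)=x_z$ and $u<r_z$. At each fixed $z$ this has probability exactly $\alpha$.

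For $x<x_z$, every objector has $X_\theta(z)>x$. For $x\ge x_z$, every task with $X_\theta(z)>x$ objects. In both cases,
$$\Pr\{X_\theta(z)>x,\ \text{no objection at }z\}=\big(q\{X_\theta(z)>x\}-\alpha\big)_+.$$
Integrating over $x$, and then over $z$ against $w_\pi$, gives
$$\int w_\pi(z)\,\mathbb E\big[X_\theta(z)\mathbf 1\{\text{no objection at }z\}\big]\,dz=B_q^\alpha(\pi).\tag{5}$$

**A policy for the list.** Draw $m$ independent marked tasks $(\theta_i,u_i)$ and define $\pi'$ as follows. At history $h$, obtain a proposed action $a$ from $\pi$. If no listed task objects at $(h,a)$, play $a$. Otherwise let $j$ be the smallest index of an objector, and act greedily for $Q_{\theta_j}$ at this step and all later steps.

**Its excess cost.** Fix $i$. Couple the run of $\pi'$ in $\theta_i$ with an uninterrupted run $z_0,\dots,z_{T-1}$ of $\pi$ in $\theta_i$, so that histories and proposals agree up to and including the first objection. We bound the sum in (1) in two parts, averaging also over the marked list.

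The terms before the switch sum to at most
$$\sum_{t<T}\Delta_{\theta_i}(z_t)\,\mathbf 1\{i\text{ does not object at }z_t\}.$$
Given $(\theta_i,u_i)$, the pair $z_t$ has density $w_\pi P_{\theta_i}$. By (5), the displayed sum has expectation $B_q^\alpha(\pi)$.

If the policy switches to $j=i$, all remaining terms vanish. If it switches to $j\ne i$, their conditional expected sum is at most one. The latter event requires some $j\ne i$ to object at some $z_t$. The uninterrupted run is independent of $(\theta_j,u_j)$, so each pair $(j,t)$ produces an objection with probability $\alpha$. The event therefore has probability at most $mT\alpha$.

Thus $\mathbb EB_{\theta_i}(\pi')\le B_q^\alpha(\pi)+mT\alpha$. Averaging over $i$ gives the same bound for $\mathbb EB^*_{\widehat q_m}$. Finally, the terms $v_\theta$ cancel in expectation, so
$$B_q^*-\mathbb EB^*_{\widehat q_m}=\mathcal L_q^*-\mathbb E\mathcal L^*_{\widehat q_m}\le G_m.$$
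Adding the two bounds proves the lemma. ∎

### A.4 The Training Cost Controls the Trimmed Cost

*Proof of Lemma 4.* If $\eta\ge1$, take $W=0$. Otherwise put $\lambda=\eta/(1+\eta)$ and $b=\lambda\alpha n$. Since $\lambda\ge\eta/2$, we have $b\ge\ell\ge\log2$.

Fix $z$ and $x\ge0$, and define
$$\xi_k=\mathbf 1\{X_{\theta_k}(z)>x\},\qquad \rho_k=f_k\{X_\theta(z)>x\},\qquad Y=Y_{z,x}=\sum_{k=1}^n\big(\rho_k-(1+\eta)\xi_k\big).$$
Since $e^{-\eta}\le1/(1+\eta)=1-\lambda$,
$$\mathbb E\big[e^{\lambda(\rho_k-(1+\eta)\xi_k)}\mid\theta_1,\dots,\theta_{k-1}\big]=e^{\lambda\rho_k}\big(1-\rho_k+\rho_ke^{-\eta}\big)\le e^{\lambda\rho_k}(1-\lambda\rho_k)\le1 .$$
Thus $\mathbb Ee^{\lambda Y}\le1$. Also $\mathbb EY=-\eta\,\mathbb E\sum_k\xi_k$. For $\varphi(y)=e^y-1-y\ge0$, it follows that
$$\mathbb E\varphi(\lambda Y)\le\lambda\eta\,\mathbb E\sum_k\xi_k .$$

We claim that $(y-b)_+\le e^{-b}\varphi(y)$ for all real $y$. This is clear for $y\le b$. For $y=b+s$ with $s\ge0$, the inequality $e^s\ge1+s+s^2/2$ gives
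$$\varphi(y)-e^bs\ge(e^b-1-b)+(e^bs^2/2-s)\ge(1-\log2)-\tfrac14>0 .$$
Applying the claim to $y=\lambda Y$ yields
$$\mathbb E(Y_{z,x}-\alpha n)_+\le\eta e^{-\ell}\sum_k\Pr\{X_{\theta_k}(z)>x\}.\tag{6}$$

The right side of (6) is integrable over $(z,x)$, which lets us avoid a union bound over histories. Define
$$W=\frac1n\iint(Y_{z,x}-\alpha n)_+\,dx\,dz.$$
By Tonelli's theorem, (6) and (2),
$$\mathbb EW\le\frac{\eta e^{-\ell}}n\sum_k\mathbb E\int X_{\theta_k}\,dz\le\eta|\mathcal A|^Te^{-\ell}.$$

By the definition of $Y_{z,x}$,
$$\big(\bar f\{X_\theta(z)>x\}-\alpha\big)_+\le(1+\eta)\,\widehat f_n\{X_\theta(z)>x\}+\tfrac1n(Y_{z,x}-\alpha n)_+ .$$
Multiply by $w_\pi(z)\in[0,1]$ and integrate. For every $\pi$ we obtain $B_{\bar f}^\alpha(\pi)\le(1+\eta)B_{\widehat f_n}(\pi)+W$. The lemma follows since $B_{\widehat f_n}(\pi)\le1$. ∎

### A.5 Regret Bounds for the Repaired Policy

*Proof of Theorem 5.* The payoff in (3) is continuous and affine in $w_{\pi'}\in\mathcal W$, and concave in $q$. By Theorem 1, the minimum is attained and equals $\sup_q[B_q^*-B_q^\alpha(\pi)]\le\Gamma(\alpha)$. Taking $q=f$ and using Lemma 3,
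$$B_f(\pi^\sharp)\le B_f^\alpha(\pi)+G_m+mT\alpha\qquad\text{for every }\pi.\tag{7}$$

Apply Lemma 4, in which now $\bar f=f$. Our choice of $\alpha$ gives $\eta=\sqrt{mT\ell/n}$ and $mT\alpha=2\eta$. By Markov's inequality, $W\le\eta$ except with probability $\delta/2$.

A Bayes-optimal policy $\pi_f$ exists by compactness. By Hoeffding's inequality, except with probability $\delta/2$,
$$B^*_{\widehat f_n}\le B_{\widehat f_n}(\pi_f)\le B_f^*+\sqrt{\log(2/\delta)/(2n)}\le B_f^*+\eta .$$
When both events hold, every $\pi$ satisfies
$$B_f(\pi^\sharp)\le B_{\widehat f_n}(\pi)+G_m+4\eta\le B_f^*+\mathcal R_{\widehat f_n}(\pi)+G_m+5\eta.\qquad∎$$

### A.6 The Characterization

We begin with two reductions, which are also used for Theorem 7.

**Rounding.** Passing to a $\gamma$-net cannot increase $G_m$ or $\Gamma(\alpha)$. A lifelong learner for the net, fed rounded tasks, is a measurable learner for $\Theta$ with at most $2\gamma$ more regret. Under Assumption 1 we may therefore assume that $\Theta$ is countable, and let $\gamma\to0$ at the end. Under Assumption 2 we may assume that $|\Theta|=N(\gamma)$, at an additional cost of $2\gamma$.

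**Duality.** Let $\mathcal K\subseteq[0,1]^\Theta$ be the closure, in the product topology, of the convex set of cost vectors $(L_\theta(\pi))_{\theta\in\Theta}$. Under Assumption 1 that set is already compact, being a continuous image of $\mathcal W$. For finite $\Theta$, each point of $\mathcal K$ is a uniform limit of cost vectors. In either case, allowing the learner to play points of $\mathcal K$ leaves $R_n^{\rm seq}$ unchanged.

A learner now assigns a point of $\mathcal K$ to each task sequence of length less than $n$. By Tychonoff's theorem, the learners form a compact convex set. For a finitely supported law $\mathbb P$ on $\Theta^n$, the expected regret is continuous and affine in the learner, and affine in $\mathbb P$. A best response to $\mathbb P$ minimizes, in round $k$, the expected cost under the conditional law $f_k$. Theorem 1 and concavity give
$$R_n^{\rm seq}=\sup_{\mathbb P}\mathbb E\Big[\frac1n\sum_k\mathcal L^*_{f_k}-\mathcal L^*_{\widehat f_n}\Big]\le\sup_{\mathbb P}\mathbb E\big[\mathcal L^*_{\bar f}-\mathcal L^*_{\widehat f_n}\big].\tag{8}$$

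*Proof of Theorem 6.* Fix $\mathbb P$. Since $\mathbb E\int v_\theta\,d(\bar f-\widehat f_n)=0$, we may replace $\mathcal L^*$ by $B^*$ on the right of (8). Let $\widehat\pi$ be optimal for $\widehat f_n$. The definition of $\Gamma$, and Lemma 4 with $\ell=T\log|\mathcal A|$, give
$$B_{\bar f}^*\le\Gamma(\alpha)+B_{\bar f}^\alpha(\widehat\pi)\le\Gamma(\alpha)+B^*_{\widehat f_n}+\eta+W,\qquad\mathbb EW\le\eta .$$
Together with Lemma 3, this shows that
$$R_n^{\rm seq}\le\Gamma(\alpha)+\frac{4T\log|\mathcal A|}{\alpha n}\le G_m+mT\alpha+\frac{4T\log|\mathcal A|}{\alpha n}.$$
Choosing $\alpha=2\sqrt{\log|\mathcal A|/(mn)}$ proves the upper bound. Lemma 2 supplies the other two inequalities, and also Remark 1.

Taking $m=m^*(\epsilon/2)$ gives the upper bound on $n^*(\epsilon)$. If $R_n\le\epsilon$, then $G_{\lceil n/\epsilon\rceil}\le2\epsilon$, so $m^*(2\epsilon)\le n/\epsilon+1$. This is the lower bound on $n^*(\epsilon)$.

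For the limits, let $m\to\infty$ in the lower bound. In the upper bound, let $n\to\infty$ and then $m\to\infty$. ∎

### A.7 Bounds for Arbitrary Action Spaces

*Proof of Theorem 7.* By Lemma 2 and Section A.6, it suffices to bound the right side of (8) when $|\Theta|=N$. Define
$$F(\vartheta_1,\dots,\vartheta_m)=\inf_\pi\sum_{j=1}^mL_{\vartheta_j}(\pi),\qquad U(q)=\frac1m\int F\,dq^{\otimes m}=\mathbb E\,\mathcal L^*_{\widehat q_m}.$$
For every $q$ we have $\mathcal L_q^*-G_m\le U(q)\le\mathcal L_q^*$. Therefore
$$\mathcal L^*_{\bar f}-\mathcal L^*_{\widehat f_n}\le G_m+U(\bar f)-U(\widehat f_n).$$

For $u\in\Theta^{m-1}$, the function $\phi_u(\theta)=F(u,\theta)$ takes values in an interval of length one. Replace the $m$ factors of $\bar f^{\otimes m}$ by $\widehat f_n$ one at a time. Since $F$ is symmetric, each replacement lowers $\frac1m\int F$ by $1/m$ times an average over $u$ of $\int\phi_u\,d(\bar f-\widehat f_n)$. Hence
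$$U(\bar f)-U(\widehat f_n)\le\max_{u\in\Theta^{m-1}}\frac1n\sum_{k=1}^n\Big(\int\phi_u\,df_k-\phi_u(\theta_k)\Big).$$
For each fixed $u$, the summands are martingale differences whose conditional ranges have length at most one. By the maximal inequality, the right side has expectation at most $\sqrt{(m-1)\log N/(2n)}$. ∎

### A.8 Bounds for Parameter-Only Estimators

*Proof of Theorem 8.* Let $K=2^{d/2-3}\ge8$, so that $n\le K/4$. Define one-step tasks with states $0,\dots,K$ and actions $0,1$ as follows.

- For $1\le j\le K$, task $M_j$ starts in state $j$. Action 1 costs zero and action 0 costs one.
- Task $M_0$ starts in each state $j\ge1$ with probability $K^{-2}$, and otherwise in state 0. Action 0 costs zero and action 1 costs one.

The policy that plays action 1 exactly in the nonzero states costs at most $1/K$ in every task. This proves part 1 for any parametrization of these tasks.

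Partition $\mathbb R^d$ into its $64K^2$ orthants. Choose distinct orthants $O_1,\dots,O_{2K}$ uniformly at random. Map $O_j$ to $M_j$ for $j\le K$, and all other parameters to $M_0$. Fix a smooth density with compact support in $(0,1)^d$, and let $f$ be the uniform mixture of its reflections into the $2K$ chosen orthants.

Exchanging the first $K$ orthants with the last $K$ preserves $f$. Hence $\widetilde f(\bigcup_{j\le K}O_j)$ and $\widetilde f(\bigcup_{j>K}O_j)$ have the same law. They sum to at most one. So with probability at least $1/2$, the estimate gives $M_0$ mass at least $1/2$.

Fix $j\le K$. Component $j$ appears in the sample with probability at most $n/(2K)\le1/8$. Suppose it does not, and condition on the sample, its component indices, and the estimator's randomness. Then $\widetilde f$ is fixed, and $O_j$ is uniform over at least $64K^2-n\ge16K^2$ orthants. By Markov's inequality, $\widetilde f(O_j)\ge1/(2K^2)$ has conditional probability at most $1/8$.

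Consequently, with probability at least $1/4$, task $M_0$ has estimated mass at least $1/2$ and $M_j$ has estimated mass below $1/(2K^2)$. On this event, every Bayes-optimal policy for $\widetilde f$ plays action 0 in state $j$, and so pays one in $M_j$.

Each $M_j$ has true mass $1/(2K)$. Summing over $j$, the expected cost is at least $1/8$, even with the most favorable tie-breaking. On the other hand, $\mathcal L_f^*\le1/(2K)\le1/16$. The expected regret, averaged over the choice of orthants, is thus at least $1/16$. Some fixed choice satisfies part 2. ∎

### A.9 Computing the Repair

*Proof of Remark 2.* We may assume $\alpha<1$ and $N\ge2$, since the other cases are trivial. Let $q_1$ be uniform and $\beta=\sqrt{2\log N/J}$. For $j=1,\dots,J$, let $\pi_j$ be Bayes-optimal for $q_j$, and let $x_z^j$ be the quantile (4) for $q_j$. Set
$$\sigma_j(\theta)=B_\theta(\pi_j)-\int w_\pi(z)\min\{X_\theta(z),x_z^j\}\,dz\in[-1,1],\qquad q_{j+1}(\theta)\propto q_j(\theta)e^{\beta\sigma_j(\theta)}.$$

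For every $q$ and $z$,
$$\int_0^\infty\big(q\{X_\theta(z)>x\}-\alpha\big)_+dx\ge\mathbb E_q\min\{X_\theta(z),x_z^j\}-\alpha x_z^j,$$
with equality at $q=q_j$. It follows that
$$B_q(\pi_j)-B_q^\alpha(\pi)\le B^*_{q_j}-B^\alpha_{q_j}(\pi)+\int\sigma_j\,d(q-q_j)\le\Gamma(\alpha)+\int\sigma_j\,d(q-q_j).$$

For gains in $[-1,1]$, the exponential weights bound [7, Theorem 2.2] states that
$$\sum_j\int\sigma_j\,d(q-q_j)\le\frac{\log N}{\beta}+\frac{\beta J}2=\sqrt{2J\log N}.$$
Averaging over $j$ and applying Lemma 3 shows that the uniform mixture of $\pi_1,\dots,\pi_J$ satisfies (7) with additional error $\sqrt{2\log N/J}$. The rest of Section A.5 is unchanged. ∎
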